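# Minimax Limits of Stochastic UOT via its Semi-Dual: The Role of the Target Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genans (2026) showed that averaged SGD minimizes the semi-dual of entropic Unbalanced Optimal Transport (UOT) at rate $\mathcal O(n/\varepsilon T)$, for $n$ target points and $T$ source samples, when the target marginal is penalized by $\chi^2$. We determine how far this guarantee can be improved, and to which penalties it extends. Our criterion is the minimax objective gap over source probability measures and nonnegative costs. For a KL source penalty, $T\ge n$, and any target $\varphi$-divergence with $\varphi(0)<\infty$, we show that this gap is an explicit modulus of smoothness of the UOT cost between two Dirac masses. The two bounds match up to universal constants and a factor $n^{\varepsilon/(\rho_1+\varepsilon)}$, where $\rho_1,\rho_2$ denote the penalty weights. The lower bound holds for all estimators, and the upper bound is attained in one pass with $\mathcal O(n)$ memory. For the standard KL–KL problem the extra factor disappears, and the optimal dependence on $T$ is $T^{-(\rho_1+\varepsilon)/(\rho_1+\rho_2+\varepsilon)}$ rather than $1/T$. We also characterize the $C^2$ divergences that admit the rate $1/T$.

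## 1. Introduction

Unbalanced Optimal Transport replaces the marginal constraints of optimal transport by divergence penalties (Liero et al., 2018; Chizat et al., 2018). When the target is discrete and the source can only be sampled, its semi-dual is a finite-dimensional stochastic convex program. It can then be treated by stochastic gradient methods, as in the balanced case (Genevay et al., 2016).

Genans (2026) carried out this program for entropic UOT and obtained the rate $\mathcal O(n/\varepsilon T)$ for Projected Averaged SGD (PASGD). That analysis replaces the customary KL penalty on the target by $\chi^2$, which makes the semi-dual strongly convex independently of the data. The paper presents this choice as necessary, on the grounds that the KL curvature vanishes where mass is destroyed.

A vanishing Hessian obstructs a proof, but it need not obstruct every algorithm. A change of variables or an adaptive step size could conceivably restore the rate $1/T$ for KL. We show that no method can do so uniformly in the data, and we identify the quantity that sets the rate.

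**Contributions.** Errors below are worst-case over source probability measures and nonnegative costs. We assume $T\ge n$ and write $\tau=\rho_1+\varepsilon$ and $S=\tau+\rho_2$.

- **A formula for general target divergences.** For a KL source and any target divergence with $\varphi(0)<\infty$, the minimax gap lies between $\Omega_T/12$ and $Cn^{\varepsilon/\tau}\Omega_T$, where $\Omega_T$ is computed from $n$ scalar functions. This is tight up to universal constants when $\varepsilon\ln n\le\tau$. The divergence need not be smooth and the target weights need not be balanced.

- **A polynomial barrier for KL–KL.** With uniform weights and any $\varepsilon,\rho_1,\rho_2>0$, the minimax gap is of order $\rho_2\,n^{\rho_1/S}\,T^{-\tau/S}$. For $\rho_1=\rho_2$ and $\varepsilon\to0$, this is $\rho_2\sqrt{n/T}$. Costs of size logarithmic in $T$ suffice for the lower bound.

- **The frontier of fast rates.** For KL and $\chi^2$ sources and $C^2$ target divergences, we give a necessary and sufficient condition for the rate $1/T$. Total variation also attains this rate, although it contributes no strong convexity.

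## 2. Background on Unbalanced Optimal Transport

**Entropic UOT.** For $\varepsilon,\rho_1,\rho_2>0$, the problem is
$$\min_{\pi\ge0}\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\mid\mu\otimes\nu)+\rho_1D_{\varphi_1}(\pi_1\mid\mu)+\rho_2D_{\varphi}(\pi_2\mid\nu).$$
Our examples of generators are $r\ln r-r+1$ (KL), $\frac12(r-1)^2$ ($\chi^2$), $|r-1|$ (TV) and $(\sqrt r-1)^2$ (Hellinger).

**Setting 1.** The source $\mu$ and the target $\nu=\sum_{j=1}^n\beta_j\delta_{y_j}$ are probability measures, with $\beta_j>0$. The cost is continuous and nonnegative. The source generator $\varphi_1$ is KL or $\chi^2$. The target generator $\varphi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $\varphi(1)=0$ and $\varphi(0)<\infty$.

This setting is assumed throughout. We put $\alpha=\varepsilon/\tau$. Unless stated otherwise, $C$, $\lesssim$ and $\asymp$ refer to universal constants.

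**The semi-dual.** Eliminating the source potential as in Genans (2026, Appendix B), a step that does not involve $\varphi$, gives
$$\mathcal J_\mu(\mathbf g)=\int\Psi\big(Z(x,\mathbf g)\big)\,d\mu(x)+\sum_{j}\beta_jh(g_j),\qquad Z(x,\mathbf g)=\sum_j\beta_je^{(g_j-c(x,y_j))/\varepsilon}.$$
Here $h(g)=\sup_{r\ge0}\{-gr-\rho_2\varphi(r)\}$. With $W$ the Lambert function,
$$\Psi(z)=\tau z^\alpha\ \ \text{(KL source)},\qquad \Psi(z)=\tfrac{\varepsilon^2}{\rho_1}\big(\omega+\tfrac12\omega^2\big),\ \ \omega=W\big(\tfrac{\rho_1}{\varepsilon}e^{\rho_1/\varepsilon}z\big)\ \ (\chi^2\text{ source}).$$
For a $\chi^2$ target, Genans continues $h$ quadratically beyond $g=\rho_2$. The two objectives agree on $\{\mathbf g\le\rho_2\}$, and clipping at $\rho_2$ increases neither, so they have the same minimax gap.

**Minimax gap.** An estimator $\hat{\mathbf g}$ is any, possibly randomized, function of $T$ independent samples from $\mu$. It may depend on all the other data of the problem. This includes every stochastic gradient scheme using $T$ samples in total. We study
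$$\mathcal R_T=\sup_{c}\ \inf_{\hat{\mathbf g}}\ \sup_\mu\ \mathbb E\big[\mathcal J_\mu(\hat{\mathbf g})-\inf\mathcal J_\mu\big].$$
The outer supremum ranges over spaces, target locations and costs, with the weights $\beta_j$ fixed.

## 3. The Semi-Dual and its Two-Dirac Problems

### 3.1 The Two-Dirac Modulus

Fix scales $\kappa_j\in(0,1]$. We only use $\boldsymbol\kappa=\boldsymbol\beta$ and $\boldsymbol\kappa=\mathbf 1$. For $p\ge0$, define
$$U_j(g)=\Psi(\kappa_je^{g/\varepsilon}),\qquad V_j(p)=\inf_{g\in\mathbb R}\{p\,U_j(g)+\beta_jh(g)\}.$$
When $\kappa_j=\beta_j$, this is the optimal semi-dual value for two Dirac masses $p$ and $\beta_j$ at zero cost. Up to sign and affine terms, it is an entropic version of the marginal perspective function of Liero et al. (2018).

**Lemma 2 (Two-Dirac Duality).** (Proof in Appendix A.) *The function $U_j$ is a convex increasing bijection from $\mathbb R$ to $(0,\infty)$. The function $V_j$ is finite, continuous, concave and strictly increasing on $[0,\infty)$. For $u>0$,*
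$$H_j(u):=\beta_jh\big(U_j^{-1}(u)\big)=\sup_{p\ge0}\{V_j(p)-pu\}.$$

Call a pair $0\le a\le b\le1$ *close* if $\arcsin\sqrt b-\arcsin\sqrt a\le\frac1{2\sqrt T}$. Such masses cannot be told apart reliably from $T$ samples. Define
$$G_j(a,b)=V_j\big(\tfrac{a+b}2\big)-\tfrac12\big(V_j(a)+V_j(b)\big),$$
$$\Omega_T(\boldsymbol\kappa)=\sup\Big\{\sum_jG_j(a_j,b_j):\ \text{each }(a_j,b_j)\text{ is close},\ \sum_jb_j\le1\Big\}.$$
We write $\Omega_T=\Omega_T(\boldsymbol\beta)$. This is a second-order modulus of smoothness of the type of Ditzian and Totik (1987), with a mass budget shared between the targets.

### 3.2 Hidden Convexity

The transport term is convex in $\mathbf g$. Our key observation is that it remains convex after the nonlinear change of variables $u_j=U_j(g_j)$.

**Proposition 3 (Hidden Convexity).** (Proof in Appendix B.) *Suppose that either*

*(i) $\boldsymbol\kappa=\mathbf 1$ and $K=1$, with either source penalty, or*

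*(ii) $\boldsymbol\kappa=\boldsymbol\beta$ and $K=n^\alpha$, with the KL source penalty.*

*Then for every $x$, the function $F_x(\mathbf u)=\Psi(Z(x,\mathbf g))$ is convex on $(0,\infty)^n$. Moreover, $\nabla F_x\in[0,1]^n$ and $\|\nabla F_x\|_1\le K$.*

Linearizing $F_x$ therefore splits the problem into $n$ forecasting games. In game $j$, one plays $u$, observes $v\in[0,1]$ and pays $vu+H_j(u)$. The best average loss against outcomes of mean $p$ is $V_j(p)$. A linearization in $\mathbf g$ would discard the curvature supplied by the source penalty, whereas this one keeps it.

## 4. Minimax Rates on the Semi-Dual

### 4.1 The Lower Bound

**Theorem 4 (Lower Bound).** (Proof in Appendix C.) *For either source penalty and all $n,T\ge1$, we have $\mathcal R_T\ge\Omega_T/12$. This remains true if the supremum over costs is restricted to $c(x,y)=|x-y|^2$ on the real line.*

The construction places the targets far apart and puts an unknown source mass $a_j$ or $b_j$ on each one. Any potential then loses at least $G_j(a_j,b_j)$ on average over the two possibilities.

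### 4.2 A Matching One-Pass Method

**Rounding.** The algorithm uses a smoothed version of each $V=V_j$. Put
$$M=\lceil2\pi\sqrt T\rceil,\qquad\delta=\frac{\pi}{2M},\qquad\xi_i=\sin^2(i\delta),\qquad d_i=\xi_i-\xi_{i-1}.$$
Let $\widehat V$ be the piecewise linear interpolant of $V$ at $\xi_0,\dots,\xi_M$, with slope $m_i$ on $[\xi_{i-1},\xi_i]$. For $0<i<M$, put $q_i=m_i-m_{i+1}$ and $\ell_i=\frac12\min(d_i,d_{i+1})$. Rounding each corner by a parabola gives
$$\widetilde V(p)=\widehat V(p)-\sum_{i=1}^{M-1}\frac{q_i}{4\ell_i}\big(\ell_i-|p-\xi_i|\big)_+^2,\qquad p\in[0,1].$$

**Algorithm 1 (Secant Averaging).** Set $\mathbf p_0=\bar{\mathbf g}_0=0$. For $t=1,\dots,T$, with $\eta_t=3/(t+2)$:

1. For each $j$, set $g_{t,j}=U_j^{-1}(u_{t,j})$, where
$$u_{t,j}=\frac{\widetilde V_j\big((1-\eta_t)p_{t-1,j}+\eta_t\big)-\widetilde V_j\big((1-\eta_t)p_{t-1,j}\big)}{\eta_t}.$$
2. Draw $X_t\sim\mu$ and compute $\mathbf v_t=\nabla F_{X_t}(\mathbf u_t)$.
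3. Set $\mathbf p_t=(1-\eta_t)\mathbf p_{t-1}+\eta_t\mathbf v_t$ and $\bar{\mathbf g}_t=(1-\eta_t)\bar{\mathbf g}_{t-1}+\eta_t\mathbf g_t$.

Output $\bar{\mathbf g}_T$.

**Complexity.** One value of $\widetilde V_j$ requires at most three values of $V_j$. An iteration thus uses $\mathcal O(n)$ arithmetic operations and scalar function evaluations, and $\mathcal O(n)$ memory. The method needs the horizon $T$ but no bound on the cost.

**Theorem 5 (Upper Bound).** (Proof in Appendix D.) *Take $(\boldsymbol\kappa,K)$ as in Proposition 3. Suppose that $A_j,\lambda\ge0$ satisfy $G_j(a,b)\le A_j+\lambda b$ for all $j$ and all close pairs. Then, for every cost and source,*
$$\mathbb E\big[\mathcal J_\mu(\bar{\mathbf g}_T)-\inf\mathcal J_\mu\big]\le C\Big(\sum_jA_j+\lambda\big(K+\tfrac nT\big)\Big).\tag{1}$$
*In particular, $\mathcal R_T\lesssim K\,\Omega_T(\boldsymbol\kappa)$ for $T\ge n$.*

Theorems 4 and 5 together give our main result.

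**Corollary 6 (Minimax Formula).** *For the KL source, every target divergence of Setting 1, and $T\ge n$,*
$$\tfrac1{12}\,\Omega_T\le\mathcal R_T\le C\,n^{\alpha}\,\Omega_T.$$
*If $\varepsilon\ln n\le\tau$, then $\mathcal R_T\asymp\Omega_T$.*

In this regime, no geometry is more than a constant factor harder than $n$ isolated targets. For the $\chi^2$ source and $T\ge n$, the same theorems give $\Omega_T(\boldsymbol\beta)\lesssim\mathcal R_T\lesssim\Omega_T(\mathbf 1)$.

### 4.3 Which Divergences Admit the Rate $1/T$?

**Theorem 7 (The KL–KL Rate).** (Proof in Appendix E.) *If both penalties are KL and $T\ge n$, then for all $\varepsilon,\rho_1,\rho_2>0$,*
$$\mathcal R_T\asymp\rho_2\,T^{-\tau/S}\sum_{j=1}^n\beta_j^{\,1-\rho_1/S}.$$
*The lower bound already holds for costs bounded by $S\ln(CTS/\rho_2)$.*

**Remark.** The hard source depends on $T$, so this does not contradict an asymptotic $1/T$ rate on a fixed instance. It shows that on costs of size $\Delta$, the slow worst-case rate persists up to $T$ of order $(\rho_2/S)\,e^{\Delta/S}$. This range is large when the penalties are small compared with the cost, as they are when UOT is used to discard outliers.

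**Theorem 8 (Criterion for the Fast Rate).** (Proof in Appendix E.) *Let $\varphi\in C^2(0,\infty)$ and fix all parameters except $T$. Then $\mathcal R_T=\mathcal O(1/T)$ if and only if the following function is bounded on $r\in(0,1]$:*
$$e^{\rho_2|\varphi'(r)|/\tau}\min\{1,r\varphi''(r)\}\qquad\text{(KL source)},$$
$$\big(1+|\varphi'(r)|\big)\min\{1+|\varphi'(r)|,\,r\varphi''(r)\}\qquad(\chi^2\text{ source}).$$
*Otherwise $T\mathcal R_T\to\infty$. For the KL source, the fast rate forces $|\varphi'(r)|\le\frac{\tau}{\rho_2}\ln\ln\frac1r+\mathcal O(1)$ as $r\to0$.*

In particular, a finite slope $\varphi'(0)$ is sufficient. For $\chi^2$, this finite slope is what produces the box constraint $g_j^\star\le\rho_2$ of Genans (2026). Strong convexity of $h$ is not needed, as the TV column below also shows.

**Corollary 9 (Standard Divergences).** (Proof in Appendix E.) *Let $\beta_j=1/n$ and $\varepsilon\ln(en)\le\rho_1$. Suppose that $n$ and $N=T/n$ exceed a constant depending only on $\rho_1,\rho_2$. Up to factors depending only on $\rho_1,\rho_2$, the gap $\mathcal R_T$ is as follows.*

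| | $\chi^2$ target | TV target | KL target | Hellinger target |
|---|---|---|---|---|
| KL source | $1/N$ | $1/N$ | $N^{-\tau/S}$ | $1/\ln N$ |
| $\chi^2$ source | $1/N$ | $1/N$ | $(\ln N)/N$ | $N^{-1/3}$ |

We finally return to the main model of Genans (2026) and track the dependence on the penalty weights.

**Corollary 10 (KL Source and $\chi^2$ Target).** (Proof in Appendix E.) *Let $\beta_j=1/n$, $\varepsilon\ln n\le\tau$, and $T\ge12(1+\rho_2/\tau)e^{\rho_2/\tau}n$. Then*
$$\mathcal R_T\asymp\min(\tau,\rho_2)\,e^{\rho_2/\tau}\,\frac nT.$$

In this range, the factor $1/\varepsilon$ of the PASGD rate can be removed, and the factor $n/T$ cannot. The exponential in the gradient bound $C_{\rm bound}$ of that paper is also unavoidable, to exactly the first power.

## Comparison to the literature

**Stochastic and statistical transport.** The closest work is Genans (2026), from which we take the semi-dual and the question of the target penalty. It proves upper bounds for the $\chi^2$ target. In balanced transport, stochastic solvers were developed by Genevay et al. (2016), Mensch and Peyré (2020) and Lee et al. (2026). Genans et al. (2025) study semi-discrete minimax rates. Our running average $\mathbf p_t$ resembles that of Mensch and Peyré.

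For UOT, Vacher and Vialard (2023) and Ponnoprat et al. (2026) estimate continuous potentials or maps under smoothness assumptions. Andrade et al. (2026) bound the error of empirical entropic plans for a broad class of divergences on compact domains. Their strong convexity constant is exponentially small in the cost range over $\varepsilon$, and their analysis treats KL, $\chi^2$ and Hellinger alike. Our bounds are uniform in the cost and separate these penalties. We know of no earlier minimax characterization across target divergences.

**Forecasting and approximation.** Minimax estimation of discrete distributions under specific losses is studied by Braess and Sauer (2004) and Kamath et al. (2015). Luo et al. (2024) study regret over classes of proper losses. Jiao et al. (2017) use Ditzian–Totik moduli to control plug-in bias. Describing a minimax rate by a Hellinger modulus goes back to Donoho and Liu (1991).

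Several of our tools are classical. Proposition 3 adapts the convexity criterion for quasi-arithmetic means of Hardy et al. (1952, Chapter III). The secant step follows the equalizing idea of Cover (1965) and Takimoto and Warmuth (2000). Increasing weights remove a logarithm, as in Lacoste-Julien et al. (2012). The lower bound uses Assouad's method (Tsybakov, 2009).

## 5. Conclusion

For a KL source, $T\ge n$ and $\varepsilon\ln n\le\tau$, the worst-case difficulty of the stochastic semi-dual is given by a two-Dirac modulus. The rate $1/T$ obtained by Genans (2026) extends to total variation, but no algorithm extends it to a KL target uniformly in the data.

Two cases are not settled for general $\varphi$. Our bounds differ by $n^\alpha$ when $\varepsilon\ln n\gg\tau$, and for the $\chi^2$ source they involve the modulus at two different scales.

## References

- F. Andrade, G. Peyré, C. Poon. Sample complexity of unbalanced entropic OT. arXiv:2606.24987, 2026.
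- D. Braess, T. Sauer. Bernstein polynomials and learning theory. *J. Approx. Theory*, 2004.
- L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.*, 2018.
- T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.
- Z. Ditzian, V. Totik. *Moduli of Smoothness*. Springer, 1987.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- F. Genans. Fast and large-scale unbalanced optimal transport via its semi-dual and adaptive gradient methods. arXiv:2602.10697, 2026.
- F. Genans, A. Godichon-Baggioni, F.-X. Vialard, O. Wintenberger. Stochastic optimization in semi-discrete optimal transport: convergence analysis and minimax rate. *NeurIPS*, 2025.
- A. Genevay, M. Cuturi, G. Peyré, F. Bach. Stochastic optimization for large-scale optimal transport. *NeurIPS*, 2016.
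- G. Hardy, J. Littlewood, G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.
- J. Jiao, K. Venkat, Y. Han, T. Weissman. Maximum likelihood estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2017.
- S. Kamath, A. Orlitsky, D. Pichapati, A. T. Suresh. On learning distributions from their samples. *COLT*, 2015.
- S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
- A. Lee, G. Wang, K. Kawaguchi, A. Nitanda. A semi-stochastic Sinkhorn algorithm for entropic optimal transport in the imbalanced support-size regime. arXiv:2612.24791, 2026.
- M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 2018.
- H. Luo, S. Senapati, V. Sharan. Optimal multiclass U-calibration error and beyond. *NeurIPS*, 2024.
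- A. Mensch, G. Peyré. Online Sinkhorn: optimal transport distances from sample streams. *NeurIPS*, 2020.
- D. Ponnoprat, N. Isobe, M. Imaizumi. Minimax optimal estimation of transport-growth pairs in unbalanced optimal transport. arXiv:2605.08705, 2026.
- E. Takimoto, M. Warmuth. The last-step minimax algorithm. *ALT*, 2000.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- A. Vacher, F.-X. Vialard. Semi-dual unbalanced quadratic optimal transport: fast statistical rates and convergent algorithm. *ICML*, 2023.

## Appendix A. Proof of Lemma 2: Two-Dirac Duality

We drop the index $j$. For both sources, differentiation shows that $\sigma=U'(g)$ is the positive solution of
$$\rho_1\varphi_1'(\sigma)+\varepsilon\ln(\sigma/\kappa)=g.\tag{2}$$
Hence $U'$ is positive and increasing. Since $\Psi(0)=0$ and $\Psi(\infty)=\infty$, the claim on $U$ follows.

The function $h$ is convex, nonincreasing and lower semicontinuous. It satisfies $h(0)=0$ and $h(g)\ge\max\{-g,-\rho_2\varphi(0)\}$. Thus $V$ is finite. As an infimum of nondecreasing affine functions, $V$ is concave, nondecreasing and upper semicontinuous, hence continuous on $[0,\infty)$. For $p>0$, the infimum is attained by coercivity. Evaluating at that minimizer gives $V(p')<V(p)$ for $p'<p$.

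Since $U^{-1}$ is concave and increasing, $H$ is convex and nonincreasing. Also $H(u)\to\infty$ as $u\downarrow0$. Extended by $+\infty$ to $u\le0$, it is proper and lower semicontinuous. The quantity $\inf_u\{pu+H(u)\}$ equals $V(p)$ for $p\ge0$ and $-\infty$ for $p<0$. The Fenchel–Moreau theorem gives the formula. ∎

## Appendix B. Proof of Proposition 3: Hidden Convexity

Put $z_j=\Psi^{-1}(u_j)$ and $k_j=(\beta_j/\kappa_j)e^{-c(x,y_j)/\varepsilon}$. Then $Z=\sum_jk_jz_j$ and
$$\partial_jF_x=k_j\Psi'(Z)/\Psi'(z_j)\ge0.$$

**Case (i).** Here $\sum_jk_j\le1$. Every nonnegative concave function $f$ on $(0,\infty)$ therefore satisfies
$$\sum_jk_jf(z_j)\le f(Z).\tag{3}$$
This follows from Jensen's inequality and the fact that $f(z)/z$ is nonincreasing.

We claim that $1/\Psi'$ and $Q=-\Psi'/\Psi''$ are positive and concave. For KL, they are positive multiples of $z^{1-\alpha}$ and $z$. For $\chi^2$, write $\omega e^\omega=Bz$ with $B=\frac{\rho_1}{\varepsilon}e^{\rho_1/\varepsilon}$. Then $\Psi'=\frac{\varepsilon^2}{\rho_1}Be^{-\omega}$ and $Q=z+e^\omega/B$. The claim follows because $(e^\omega)'=B/(1+\omega)$ is decreasing.

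Applying (3) to $1/\Psi'$ gives $\|\nabla F_x\|_1\le1$. For a direction $\mathbf d$, put $\zeta_j=d_j/\Psi'(z_j)$. A second differentiation gives
$$\langle\mathbf d,\nabla^2F_x\,\mathbf d\rangle=\Psi'(Z)\Big[\sum_j\frac{k_j\zeta_j^2}{Q(z_j)}-\frac{(\sum_jk_j\zeta_j)^2}{Q(Z)}\Big].$$
By Cauchy–Schwarz and (3) applied to $Q$,
$$\Big(\sum_jk_j\zeta_j\Big)^2\le\Big(\sum_jk_jQ(z_j)\Big)\sum_j\frac{k_j\zeta_j^2}{Q(z_j)}\le Q(Z)\sum_j\frac{k_j\zeta_j^2}{Q(z_j)}.$$
So the Hessian is positive semidefinite.

**Case (ii).** Here $k_j\le1$, and $F_x(\mathbf u)=(\sum_jk_ju_j^{1/\alpha})^\alpha$ is a weighted $\ell^{1/\alpha}$ norm, hence convex. With $w_j=k_jz_j/Z$, we have $\partial_jF_x=k_j^\alpha w_j^{1-\alpha}\le1$. Since $\sum_jw_j=1$, Hölder's inequality gives $\sum_jw_j^{1-\alpha}\le n^\alpha$. ∎

## Appendix C. Proof of Theorem 4: Lower Bound

**The instances.** Take $\boldsymbol\kappa=\boldsymbol\beta$, $y_j=jL$, and the quadratic cost. For $\mathbf p\ge0$ with $\sum_jp_j\le1$, put
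$$\mu_{\mathbf p}=\sum_jp_j\delta_{y_j}+\Big(1-\sum_jp_j\Big)\delta_0.$$
As $L\to\infty$, the objective $\mathcal J_{\mu_{\mathbf p}}$ decreases pointwise to
$$\mathcal J^\infty_{\mathbf p}(\mathbf g)=\sum_j\big[p_jU_j(g_j)+\beta_jh(g_j)\big].$$
Its infimum therefore decreases to $\sum_jV_j(p_j)$. Uniformly in $\mathbf g$ and over any finite set of vectors $\mathbf p$,
$$\mathcal J_{\mu_{\mathbf p}}(\mathbf g)-\inf\mathcal J_{\mu_{\mathbf p}}\ge\sum_j\mathcal E_j(p_j,g_j)-o(1),$$
where $\mathcal E_j(p,g)=pU_j(g)+\beta_jh(g)-V_j(p)\ge0$. The statistical experiment does not depend on $L$, so it suffices to bound the risk for the loss $\sum_j\mathcal E_j$.

**Two hypotheses.** By the definition of $V_j$ at the midpoint, $\mathcal E_j(a,g)+\mathcal E_j(b,g)\ge2G_j(a,b)$ for every $g$. Let $P_a,P_b$ be the laws of the sample under two sources with $p_j=a$ and $p_j=b$. Suppose that the Hellinger affinity of one observation is at least $1-\frac1{4T}$. Then $\int\sqrt{dP_a\,dP_b}\ge\frac34$, and Le Cam's inequality gives
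$$\int\min(dP_a,dP_b)\ge\tfrac12\Big(\int\sqrt{dP_a\,dP_b}\Big)^2\ge\tfrac14.$$
Consequently, for every estimator,
$$\tfrac12\,\mathbb E_a\mathcal E_j(a,\hat g_j)+\tfrac12\,\mathbb E_b\mathcal E_j(b,\hat g_j)\ge\tfrac14G_j(a,b).\tag{4}$$

**Many hypotheses.** Fix close pairs $(a_j,b_j)$ with $\sum_jb_j\le1$. Let $I$ be either a singleton or a set with $\sum_{j\in I}b_j\le\frac12$. Draw $p_j$ uniformly from $\{a_j,b_j\}$, independently for $j\in I$, and set the other coordinates to zero. We check the affinity condition for two vectors that differ in one coordinate, with values $a$ and $b$.

If $I$ is a singleton, the affinity is $\cos(\arcsin\sqrt b-\arcsin\sqrt a)\ge1-\frac1{8T}$.

Otherwise, $b\le\frac12$ and the mass at $0$ is at least $\frac12$. The squared Hellinger distance is then at most
$$(\sqrt b-\sqrt a)^2+\tfrac12(b-a)^2\le2(\sqrt b-\sqrt a)^2\le\tfrac1{2T},$$
so the affinity is at least $1-\frac1{4T}$.

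Apply (4) conditionally on the other coordinates and sum over $j\in I$. This gives $\mathcal R_T\ge\frac14\sum_{j\in I}G_j(a_j,b_j)$.

Finally, $\{1,\dots,n\}$ splits into at most three such sets $I$: the first index at which the partial sums of the $b_j$ exceed $\frac12$, the earlier indices, and the later indices. One of them carries a third of $\sum_jG_j(a_j,b_j)$. ∎

## Appendix D. Proof of Theorem 5: Upper Bound

In the next two lemmas we drop $j$ and put $E(p)=A+\lambda(2p+1/T)$.

**Lemma 11 (Rounding).** *The function $\widetilde V$ is concave and $C^1$, with $\widetilde V'>0$. For $p\in[0,1]$:*

*(a) $0\le V(p)-\widetilde V(p)\le3E(p)$.*

*(b) $p(1-p)|\widetilde V''(p)|\le300\,T\,E(p)$, except at finitely many points.*

*(c) If $u\ge\widetilde V'(p)$, then $x\mapsto V(x)-xu$ is nonincreasing for $x\ge\min(1,2p+1/T)$.*

*Proof.* The windows $[\xi_i-\ell_i,\xi_i+\ell_i]$ have disjoint interiors. Outside them, $\widetilde V=\widehat V$. Across window $i$, the slope of $\widetilde V$ decreases linearly from $m_i$ to $m_{i+1}$. Since $m_M>0$ by Lemma 2, the first assertion follows.

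We have $\frac1{5\sqrt T}\le\delta\le\frac1{4\sqrt T}$. The endpoints of $I_i=[\xi_{i-1},\xi_{i+1}]$ therefore form a close pair. For $p\in I_i$,
$$\xi_{i+1}\le(\sqrt p+2\delta)^2\le2p+1/T.\tag{5}$$
Let $D_i$ be the largest distance between $V$ and its chord on $I_i$. A nonnegative concave function on an interval is at most twice its midpoint value. Hence
$$D_i\le2G(\xi_{i-1},\xi_{i+1})\le2E(p)\qquad(p\in I_i).$$
The distance at $\xi_i$ equals $q_id_id_{i+1}/(d_i+d_{i+1})$, so $q_i\ell_i\le D_i$.

(a) Choose $I_i\ni p$, taking $i$ to be the index of a window containing $p$ if there is one. At $p$, we have $0\le V-\widehat V\le D_i$ and $0\le\widehat V-\widetilde V\le q_i\ell_i/4\le D_i/4$.

(b) Only the windows matter. On window $i$, $|\widetilde V''|=q_i/(2\ell_i)\le D_i/(2\ell_i^2)$. If $i\le M/2$, then
$$2\ell_i=d_i\ge\sqrt{\xi_i}\,\big(\sin i\delta-\sin(i-1)\delta\big)\ge\delta\sqrt{\xi_i/2},\qquad p\le\tfrac32\xi_i.$$
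Thus $p(1-p)/\ell_i^2\le12/\delta^2\le300T$. The same inequality holds for $i>M/2$, because the grid is symmetric under $p\mapsto1-p$. Combining it with $D_i\le2E(p)$ proves (b).

(c) Let $p\in[\xi_{i-1},\xi_i]$ and $i'=\min(i+1,M)$. Then $u\ge m_{i'}$. By concavity, $V(x)-xu$ is nonincreasing for $x\ge\xi_{i'}$. By (5), $\xi_{i'}\le\min(1,2p+1/T)$. ∎

**Lemma 12 (One Step).** *Let $p,v\in[0,1]$ and $\eta\in[1/T,1]$. Put $p^-=(1-\eta)p$, $p^+=p^-+\eta$ and $u=(\widetilde V(p^+)-\widetilde V(p^-))/\eta$. Then*
$$\eta\big(vu+H(u)\big)+(1-\eta)\widetilde V(p)-\widetilde V(p^-+\eta v)\le10^3\,T\eta^2\big(A+\lambda(p+\eta)\big).$$

*Proof.* Let $\chi$ be the affine function that agrees with $\widetilde V$ at $p^-$ and $p^+$. Its slope is $u$. The difference $D=\widetilde V-\chi$ is nonnegative on $I=[p^-,p^+]$ and nonpositive on the rest of $[0,1]$.

We have $u\ge\widetilde V'(p^+)$ and $1/T\le p^+$. By Lemmas 2 and 11(c), the supremum defining $H(u)$ can be restricted to $[0,\min(1,3p^+)]$. Lemma 11(a) then gives
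$$vu+H(u)\le\chi(v)+\max_ID+3E(3p^+).$$
Also $\eta\chi(v)+(1-\eta)\chi(p)=\chi(p^-+\eta v)\le\widetilde V(p^-+\eta v)$. The left side of the lemma is therefore at most
$$3\eta E(3p^+)+\eta\max_ID+(1-\eta)D(p).\tag{6}$$

For $x\in I$, we have $D(x)=\int_I\mathsf k(x,y)|\widetilde V''(y)|\,dy$, where
$$\mathsf k(x,y)=\frac{(\min(x,y)-p^-)(p^+-\max(x,y))}{\eta}\le\min\{\mathsf k(x,x),\mathsf k(y,y)\}.$$
Write $y=(1-\eta)p+\eta z$ with $z\in[0,1]$, so that $\mathsf k(y,y)=\eta z(1-z)$. The point $p$ lies in $I$ and corresponds to $z=p$. By concavity of $y(1-y)$,
$$\eta\,\mathsf k(y,y)+(1-\eta)\,\mathsf k(p,p)=\eta\big[\eta z(1-z)+(1-\eta)p(1-p)\big]\le\eta\,y(1-y).$$
By Lemma 11(b), the last two terms of (6) sum to at most
$$\eta\int_Iy(1-y)|\widetilde V''(y)|\,dy\le300\,T\eta^2E(p^+).$$
To conclude, use $E(p^+)\le3(A+\lambda p^+)$, $E(3p^+)\le7(A+\lambda p^+)$, $\eta\le T\eta^2$ and $p^+\le p+\eta$. ∎

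**Summing over the iterations.** Put $\gamma_t=t(t+1)$ and $\Gamma_t=t(t+1)(t+2)/3$. Then $\Gamma_t\eta_t=\gamma_t$, $\Gamma_t(1-\eta_t)=\Gamma_{t-1}$, and $\eta_t\in[1/T,1]$. So $\mathbf p_t$ and $\bar{\mathbf g}_t$ are the $\gamma$-weighted averages of the $\mathbf v_s$ and the $\mathbf g_s$. By Proposition 3, $\mathbf p_t\in[0,1]^n$ and $\|\mathbf p_t\|_1\le K$.

Multiply Lemma 12 by $\Gamma_t$ and sum over $t$ and $j$. The terms in $\widetilde V_j$ telescope. Since $\sum_t\gamma_t\eta_t\le5\Gamma_T/T$ and $\sum_t\gamma_t\eta_t^2\le27\Gamma_T/T^2$, we obtain
$$\frac1{\Gamma_T}\sum_t\gamma_t\sum_j\big[v_{t,j}u_{t,j}+H_j(u_{t,j})\big]\le\sum_j\widetilde V_j(p_{T,j})+\mathcal B,$$
where $\mathcal B$ is the right side of (1).

Fix $\mathbf g$ with finite objective and put $u_j=U_j(g_j)$. We have
$$\widetilde V_j(p_{T,j})\le V_j(p_{T,j})\le p_{T,j}u_j+H_j(u_j).$$
Proposition 3 gives $F_{X_t}(\mathbf u_t)-F_{X_t}(\mathbf u)\le\langle\mathbf v_t,\mathbf u_t-\mathbf u\rangle$. Therefore
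$$\frac1{\Gamma_T}\sum_t\gamma_t\Big[F_{X_t}(\mathbf u_t)-F_{X_t}(\mathbf u)+\sum_j\big(H_j(u_{t,j})-H_j(u_j)\big)\Big]\le\mathcal B.$$
Each $u_{t,j}$ lies between the extreme slopes of $\widetilde V_j$, so all terms are bounded. Since $X_t$ is independent of $\mathbf g_t$, the bracket has expectation $\mathbb E\mathcal J_\mu(\mathbf g_t)-\mathcal J_\mu(\mathbf g)$. Convexity of $\mathcal J_\mu$ yields (1).

**Choosing $A_j$ and $\lambda$.** Write $\Omega=\Omega_T(\boldsymbol\kappa)$. Take $\lambda=2\Omega$ and $A_j=\sup\{G_j(a,b)-\lambda b\}$ over close pairs. The pair $(0,0)$ shows that $A_j\ge0$.

Consider any family of close pairs, at most one per index, each with $G_j(a_j,b_j)>\lambda b_j$. If $\sum_jb_j>1$, some subfamily has total mass in $[\frac12,1]$. That subfamily gives $\Omega>\lambda/2=\Omega$, which is impossible. So $\sum_jb_j\le1$, and hence $\sum_j(G_j-\lambda b_j)\le\Omega$. This proves $\sum_jA_j\le\Omega$, and (1) gives the last assertion. ∎

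## Appendix E. Proofs of the Rates in Section 4.3

### E.1 From Curvature to the Modulus

Suppose that $V'$ is locally absolutely continuous on $(0,\infty)$, and put $\Lambda(p)=p|V''(p)|$. Then
$$G(a,b)=\frac12\int_a^b\min(p-a,b-p)\,\frac{\Lambda(p)}{p}\,dp.$$

**Upper estimates.** A close pair satisfies $(b-a)^2\le b/T$. Also $(p-a)/p\le(b-a)/b$ on $(a,b)$. Hence
$$G(a,b)\le\frac1{2T}\sup_{(a,b)}\Lambda.\tag{7}$$
If $b>4/T$, then $a\ge b/2>2/T$. Treating $b\le4/T$ separately, every close pair satisfies
$$G(a,b)\le\frac12\int_0^{4/T}\Lambda+\frac1{2T}\sup_{p\ge2/T}\Lambda.\tag{8}$$

**Lower estimates.** The pair $(0,\frac1{5T})$ is close, and
$$G\big(0,\tfrac1{5T}\big)\ge\frac12\int_0^{1/(10T)}\Lambda.\tag{9}$$
For $T\ge n$, this pair can be used on all targets at once.

For $b\in[1/T,1/2]$, take $a=(\sqrt b-\frac1{3\sqrt T})^2$. This pair is close, because $\arcsin$ is $\sqrt2$-Lipschitz on $[0,1/\sqrt2]$. Since $(b-a)^2\ge b/(9T)$,
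$$G(a,b)\ge\frac1{72T}\inf_{(a,b)}\Lambda.\tag{10}$$

**A formula for $\Lambda$.** Let $\varphi\in C^2(0,\infty)$. For $r>0$, put $g=-\rho_2\varphi'(r)$, let $\sigma$ solve (2), and put $p=\beta r/\sigma$. Then $-r\in\partial h(g)$ and $pU'(g)=\beta r$, so $g$ attains $V(p)$. Define
$$s_1=\rho_1\sigma\varphi_1''(\sigma)+\varepsilon,\qquad s_2=\rho_2r\varphi''(r).$$
Thus $s_1=\tau$ for the KL source and $s_1=\rho_1\sigma+\varepsilon$ for the $\chi^2$ source. We have $dg/d\ln r=-s_2$ and $d\ln p/d\ln r=1+s_2/s_1$. So $r\mapsto p$ is an increasing $C^1$ diffeomorphism of $(0,\infty)$. Differentiating $V'(p)=U(g)$ gives
$$\Lambda(p)=\sigma\,\frac{s_1s_2}{s_1+s_2}\asymp\sigma\min(s_1,s_2).\tag{11}$$
In particular $\Lambda\le\sigma s_1$, and $\sigma s_1$ is nonincreasing in $r$.

### E.2 Proof of Theorem 7

Here $h(g)=\rho_2(e^{-g/\rho_2}-1)$. Put $\theta=\tau/S$ and $B_j=\beta_j^{1-\rho_1/S}$. With $\boldsymbol\kappa=\boldsymbol\beta$, direct minimization gives
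$$V_j(p)=SB_jp^\theta-\rho_2\beta_j,\qquad\Lambda_j(p)=\rho_2B_j\,\theta p^{\theta-1}.$$
By (8), Theorem 5 applies with $\lambda=0$ and $A_j=3\rho_2B_jT^{-\theta}$. By (9), $\Omega_T\ge\frac1{20}\rho_2T^{-\theta}\sum_jB_j$. With Theorem 4, this proves the rate.

For bounded costs, set every nonzero cost in Appendix C equal to $\Delta$. Subadditivity of $\Psi$ gives
$$\mathcal J^\infty_{\mathbf p}(\mathbf g)\le\mathcal J_{\mu_{\mathbf p}}(\mathbf g)\le\mathcal J^\infty_{\mathbf p}(\mathbf g)+\tau e^{(\max_jg_j-\Delta)/\tau}.$$
Clipping $\mathbf g$ from above at $\rho_2\Delta/S$ increases $\mathcal J^\infty_{\mathbf p}$ by at most $\rho_2e^{-\Delta/S}$. Hence
$$\inf\mathcal J_{\mu_{\mathbf p}}\le\inf\mathcal J^\infty_{\mathbf p}+Se^{-\Delta/S}.$$
The lower bound becomes $\Omega_T/12-Se^{-\Delta/S}$. Since $\Omega_T\ge\rho_2/(20T)$, it is at least $\Omega_T/24$ for $\Delta=S\ln(480\,TS/\rho_2)$. ∎

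### E.3 Proof of Theorem 8

Constants here may depend on everything except $r$ and $T$. For $r\le1$, we have $g=\rho_2|\varphi'(r)|$. For any fixed $\kappa$, equation (2) gives $\sigma\asymp e^{g/\tau}$ for the KL source, and $\sigma\asymp s_1\asymp1+g$ for the $\chi^2$ source. By (11), $\Lambda$ is comparable to the function in the statement. For $r\ge1$, $\Lambda$ is bounded.

If that function is bounded, (7) and Theorem 5 with $\boldsymbol\kappa=\mathbf 1$ and $\lambda=0$ give $\mathcal R_T=\mathcal O(1/T)$.

Otherwise, take $\boldsymbol\kappa=\boldsymbol\beta$. By continuity, $\Lambda_1$ is unbounded near $0$. By (10), $\liminf_TT\Omega_T\ge\Lambda_1(b)/72$ for each $b\in(0,\frac12]$. Theorem 4 then gives $T\mathcal R_T\to\infty$.

For the last claim, put $f(r)=e^{\rho_2|\varphi'(r)|/\tau}$ and suppose that $f\min(1,r\varphi'')\le B$ on $(0,1]$, with $B\ge1$. Wherever $f>B$, the minimum equals $r\varphi''$, so $-rf'\le\rho_2B/\tau$. Since $f(1)=1$, integration gives $f(r)\le B+(\rho_2B/\tau)\ln(1/r)$. ∎

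### E.4 Proof of Corollary 9

Constants here depend only on $\rho_1,\rho_2$. The KL–KL entry follows from Theorem 7. For the other entries we treat $\kappa=1/n$ and $\kappa=1$ together, using only $\varepsilon\le\rho_1$ and $0\le\varepsilon\ln(1/\kappa)\le\rho_1$. The estimates then serve in both Theorem 4 and Theorem 5.

For $g>0$, equation (2) gives $\sigma\asymp e^{g/\tau}$ for the KL source, and $g/(2\rho_1)\le\sigma\le1+g/\rho_1$ for the $\chi^2$ source. Put $x=np=r/\sigma$. By (11), there is a constant $x_0>0$ such that $\Lambda\lesssim1$ for $x\ge x_0$, while for $x\le x_0$:

| Source, target | Relations | Order of $\Lambda$ |
|---|---|---|
| either, $\chi^2$ | $\sigma\asymp1$, $s_2\asymp r$ | $x$ |
| KL, Hellinger | $\ln(1/x)\asymp s_2\asymp r^{-1/2}$ | $1/(x\ln^2(1/x))$ |
| $\chi^2$, KL | $\sigma\asymp\ln(1/r)$, $s_2=\rho_2$ | $\ln(1/x)$ |
| $\chi^2$, Hellinger | $\sigma\asymp s_2\asymp r^{-1/2}$ | $x^{-2/3}$ |

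In the last three rows, the displayed function $f(x)$ is decreasing near $0$. Estimates (8) and (9), with $\lambda=0$, give $\mathcal R_T\asymp\int_0^{1/N}f(x)\,dx$. These integrals have orders $1/\ln N$, $(\ln N)/N$ and $N^{-1/3}$.

For TV, $h(g)=\max(-g,-\rho_2)$ on $[-\rho_2,\infty)$ and $h=\infty$ elsewhere. The minimizer defining $V(p)$ is the solution of $U'(g)=1/x$, clipped to $[-\rho_2,\rho_2]$. So $\Lambda=\sigma s_1$ with $\sigma=1/x$ when $|g|<\rho_2$, and $\Lambda=0$ otherwise. Moreover, $dg/d\ln x=-s_1$ in the first case.

For both TV and $\chi^2$ targets, $\Lambda\lesssim1$, so (7) gives $\mathcal R_T\lesssim1/N$. Also $\Lambda\gtrsim1$ on an interval of $x$ whose endpoints and length are of constant order. For TV, take the interval corresponding to $g\in(\rho_2/2,\rho_2)$. Apply (10) with $nb$ at its right endpoint, on $\min(n,\lfloor1/b\rfloor)\gtrsim n$ targets. This gives $\mathcal R_T\gtrsim1/N$. ∎

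### E.5 Proof of Corollary 10

Put $k=\rho_2/\tau$ and $\kappa=1/n$, so that $K=n^\alpha\le e$. By (2) and (11),
$$\sigma=n^{-\alpha}e^{k(1-r)},\qquad np=r/\sigma,\qquad\Lambda=\frac{\sigma\rho_2r}{1+kr}.$$

**Upper bound.** If $k\ge1$, then $\Lambda\le\tau e^k\cdot kre^{-kr}\le\tau e^k$. By (7), we may take $A_j=\tau e^k/T$ and $\lambda=0$ in Theorem 5. If $k\le1$, then $\Lambda\le\rho_2\sigma^2np\le e^2\rho_2np$, so we may take $A_j=0$ and $\lambda=e^2\rho_2n/T$.

**Lower bound.** Let $r_0=1/(6(1+k))$ and $b=p(r_0)$. Then $r_0e^{-k}\le nb\le e/6<\frac12$, and the assumption on $T$ gives $Tb\ge2$. The pair in (10) therefore satisfies $a\ge b/2\ge p(r_0/2)$. For $r\in[r_0/2,r_0]$,
$$\Lambda\gtrsim\frac{\rho_2e^k}{1+k}\asymp\min(\tau,\rho_2)\,e^k.$$
Using this pair on all $n$ targets, (10) and Theorem 4 give the result. ∎
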